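# Decentralized Learning Dynamics Beyond Logarithmic Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ anonymous, memoryless nodes that play an adversarial $m$-armed bandit and can change arms only by copying one another. Lazarsfeld and Alistarh obtained population regret $O(\sqrt{T\log m})$ for such dynamics over $T=O(\log n)$ rounds, with every node pulling one message per round. We show that the same number of messages, delivered differently, supports horizons polynomial in $n$.

If nodes pull at most one message per round *on average*, a simple rule has regret $O(\sqrt{T\log m}+mT/n)$ for all $T\ge m^2\log^3 m$. This is optimal, even for copying nodes with unlimited memory and communication. If every node instead *pushes* exactly one message per round, we obtain regret $O(\sqrt{T\log T}+T/n)$ for two arms, and $O(T^{2/3})$ for any fixed number of arms when $T\le n^{1/5}$. Some change in delivery is necessary: with strictly one pull per round, the regret is $\Omega(T/\log n)$ already for two arms.

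## 1. Introduction

A population can learn even when its members remember almost nothing, because the number of nodes on each arm records that arm's past performance. Lazarsfeld and Alistarh [9] made this precise by relating gossip dynamics to multiplicative weights. The record is fragile, however. An arm that performs badly loses its nodes exponentially fast, and once its last node leaves, nobody can copy it again. This paper asks how long a population of copying nodes can keep learning.

**Problem Setting** *There are $m\ge2$ arms and $n$ nodes on a complete graph. Initially each arm is held by $r:=n/m$ nodes. Each round $t\in[T]$ has three steps.*

*(i) **Arm Adoption**: Every node holds one arm. We write $N_j^t$ for the number of nodes on arm $j$, and $\mathbf p^t:=\mathbf N^t/n$.*

*(ii) **Reward Generation and Observation**: An adversary picks $\mathbf g^t\in[0,1]^m$, possibly at random and with knowledge of the history up to and including $\mathbf p^t$. Nodes on arm $j$ observe $g_j^t$.*

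*(iii) **Communication**: Nodes receive messages from random nodes. A message consists of its sender's arm and reward.*

*The population regret is*
$$R(T):=\max_{i\in[m]}\ \mathbb E\sum_{t\in[T]}\big(g_i^t-\langle \mathbf p^t,\mathbf g^t\rangle\big).$$

Rewards in $[-\sigma,\sigma]$, as in [9], reduce to this case by an affine map, which multiplies the regret by $2\sigma$.

We keep the three design constraints of [9]. In a *copying dynamics*, a node remembers only its current arm and reward, all nodes apply one fixed rule in all rounds, and a node can move only to an arm named in a message it has just received. The rule may be tuned to $m$ and $T$, as in [9], and also to $n$.

We consider two ways of delivering messages.

- **PULL with budget $Q$.** A node randomly chooses a poll size of expectation at most $Q$. It then hears from that many independent uniform samples from $[n]$, and it knows when it has sampled itself. The model of [9] fixes the poll size at one.
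- **PUSH.** Every node sends exactly one message to an independent uniform node.

**Discussion and Related Models** The main theorem of [9] states that, for $T\le(\frac12-\epsilon)\log_5 n$,
$$R(T)/T\le O\big(\sqrt{(\log m)/T}\big)+\widetilde O(m/n^{\epsilon}).$$
To certify average regret $\varepsilon$, it therefore needs $m^{\Omega(1/\varepsilon^2)}$ nodes. The extended version [10] has the same adversarial horizon, proves linear regret for its protocol once $T=\widetilde\Omega(\sqrt n)$, and asks whether other memoryless protocols last longer. We know of no published improvement. Celis et al. [5] treat stationary rewards and allow uniform exploration. Qiu et al. [14] obtain near-optimal adversarial regret by gossip, but their nodes store and exchange $m$-dimensional vectors.

Several of our ingredients come from elsewhere. Multi-sample polls are standard in memoryless opinion dynamics [2, 7], and PUSH is known to be much stronger than PULL for noisy broadcast [3]. Mertikopoulos and Viossat [12] show that meeting several agents can favor rare strategies in a continuum population. The mean-field limit of our first rule is a Hessian dynamics in the sense of Mertikopoulos and Sandholm [11], for the entropy-plus-log-barrier regularizer of Bubeck et al. [4]. Its final step is the linear adoption rule of [10]. Our second rule uses elliptic coordinates on the simplex, and was suggested by their role in the orthotoric metrics of Apostolov et al. [1].

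**Our contributions** We determine the optimal regret of copying dynamics in PULL with budget one. For every $n$ and every $T\ge m^2\log^3m$, it is
$$\Theta\Big(\sqrt{T\log m}+\frac{mT}{n}\Big)$$
(Theorems 2.3 and 2.5). The centralized rate thus persists up to $T\approx(n/m)^2\log m$ and no further. The population needed for average regret $\varepsilon$ is $\Theta(m/\varepsilon)$.

This rule makes rare polls of size $\widetilde O(m)$. In PUSH no node ever sends more than one message per round. We still obtain polynomial horizons for every fixed $m$, and the optimal population size when $T$ is large (Theorem 2.4).

None of these upper bounds is for the strict one-pull model. Theorem 2.5(b) shows that they are false there.

## 2. Technical Overview of Results

**Notation and Other Preliminaries** We write $\Delta_m$ for the simplex and $\mathbb E_t$ for expectation given the history through $\mathbf g^t$. Within a round we drop the superscript $t$. Logarithms are natural, and $(y)_a:=y(y-1)\cdots(y-a+1)$. Given $\varepsilon\in(0,1]$, we set $L:=\log(e/\varepsilon)$. Constants are absolute unless stated otherwise.

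### 2.1. Families of Local Dynamics

The idea is to slow down both the decline and the growth of a rare arm. Its count then records a large deficit without reaching zero.

Fix $\kappa\ge1$. A node that has made a poll reads its samples in order. To *search* for a set of nodes, it repeats the following step: with probability $\kappa/(n+\kappa)$ give up; otherwise read the next sample, and succeed if it lies in the set. A search for a set of size $w$ succeeds with probability $w/(w+\kappa)$, given enough samples.

**Guarded Adoption Dynamics** (parameters $\beta,\kappa,h$): With probability $1-\beta$, a node on arm $j$ does nothing. Otherwise it polls $h$ samples and proceeds as follows, keeping $j$ if the samples run out.

(i) Search for another node on arm $j$. If the search gives up, keep $j$ and stop.

(ii) Read a sample, say on arm $k$, and search for any node on arm $k$. Accept $k$ if the search succeeds, and with probability $1/\kappa$ if it gives up. Repeat this step until an arm is accepted.

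(iii) Adopt the accepted arm $k$ with probability $g_k$, and otherwise keep $j$.

Our second family, the **Interlacing Dynamics**, uses polls of size $O(m)$, independent of $T$ and $n$. It encodes $\mathbf p$ by the roots of a polynomial, which interlace the integers $1,\dots,m$. Arm $k$ is extinct exactly when a root reaches $k$, and the dynamics slows each root as it approaches an integer. Appendix D gives the definition.

### 2.2. Analysis Framework for Bounding the Regret

The logarithmic horizon in [9] comes from a coupling error that grows exponentially with $T$. We instead analyze the counts directly. Define $d(0):=0$ and
$$d(N):=\frac{N(N-1)}{N-1+\kappa},\qquad b(N):=d(N+1)=\frac{N(N+1)}{N+\kappa}.$$
Write $d_j:=d(N_j)$, $b_j:=b(N_j)$ and $B:=\sum_jb_j$. For $N_j\ge1$, let
$$\pi_{jk}:=\beta\cdot\frac{d_j}{N_j}\cdot\frac{b_k}{B}\cdot g_k .$$

**Definition 2.1 (Guarded Process)** *Let $\beta\in(0,\frac1{12}]$, $\kappa\ge1$ and $\varepsilon\in[1/r,1]$. A process is $(\beta,\kappa,\varepsilon)$-guarded if the following hold in each round, given the history through $\mathbf g^t$.*

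*(i) A node on arm $j$ moves to $k\ne j$ with probability in $[(1-\varepsilon)\pi_{jk},\pi_{jk}]$.*

*(ii) For distinct nodes on arms $j_1,\dots,j_a$ and targets $k_l\ne j_l$, the probability that all move to their targets is at most $\prod_l3\pi_{j_lk_l}$.*

**Theorem 2.2** *Every $(\beta,\kappa,\varepsilon)$-guarded process satisfies*
$$\frac{R(T)}{T}\le\frac{\log m+2L\kappa/r}{\beta T}+33\beta+7\varepsilon+\frac{9T\beta^2}{\kappa^2}.$$

The proof, in Appendix B, passes through the tilted reward $\bar g:=\sum_kb_kg_k/B$. A concave potential shows that the population earns nearly $\bar g$. A convex potential shows that no surviving arm earns much more than $\bar g$. The last term bounds the probability that the comparator arm dies out.

### 2.3. Regret Bounds for Local Dynamics

**Theorem 2.3 (PULL)** *For all $n,m,T$ and $Q>0$, guarded adoption can be tuned to have budget $Q$, poll size $O(m\log^2(2T))$, and regret*
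$$R(T)\le O\Big(\sqrt{T\log m}+\frac{mT}{n}+\frac{m\log^2(mT)}{Q}\Big).$$
*For $Q=1$ and $T\ge m^2\log^3m$, the last term is absorbed by the first.*

With this tuning, a node pulls only $\widetilde O(m\sqrt T)$ messages in expectation over the whole run.

In PUSH, a node sometimes receives several messages by chance, and it can treat them as a poll.

**Theorem 2.4 (PUSH)** *There are copying dynamics in PUSH with the following guarantees.*

*(a) For $m=2$ and all $n,T$: $R(T)\le O(\sqrt{T\log(2T)}+T/n)$.*

*(b) For every $m$ and all $T\le n^{1/5}$: $R(T)\le C_mT^{2/3}$, where $C_m$ depends only on $m$.*

*(c) For every $m$, every $\varepsilon\in[m/n,1]$ and all $T\ge(2mL)^{CmL}$, with $C$ an absolute constant: $R(T)/T\le O(\varepsilon)$.*

Appendix C proves Theorem 2.3 and parts (a) and (c). Appendix D proves part (b). The following lower bounds are proved in Appendix E.

**Theorem 2.5** *(a) Consider any protocol that never adopts an arm held by no node, with arbitrary memory and communication. Some deterministic reward sequence gives*
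$$R(T)\ge\Omega\big(\min\{T,\sqrt{T\log m}\}+mT/n\big).$$

*(b) Let $m=2$, and consider any copying dynamics in PULL whose polls have size at most one. Some deterministic reward sequence gives $R(T)\ge\Omega(T/\log n)$.*

### 2.4. Application: Convex Optimization over the Simplex

The reduction used in [9] now gives an optimization error that is polynomially small in $n$.

**Corollary 2.6** *Let $f:\Delta_m\to\mathbb R$ be convex and differentiable. Let $\mathbf v^t$ be a conditionally unbiased estimate of $\nabla f(\mathbf p^t)$ with $\|\mathbf v^t\|_\infty\le G$. Run the dynamics of Theorem 2.3 with $Q=1$ on the rewards $g_j^t=(1-v_j^t/G)/2$. For $T\ge m^2\log^3m$, the average $\widetilde{\mathbf p}:=\frac1T\sum_t\mathbf p^t$ satisfies*
$$\mathbb E f(\widetilde{\mathbf p})-\min_{\Delta_m}f\le O\Big(G\sqrt{\frac{\log m}{T}}+\frac{Gm}{n}\Big).$$

## 3. Conclusion

With one pull per round on average, memoryless copying nodes match the best copying protocol of any kind once $T\ge m^2\log^3m$. For shorter horizons we do not know whether the third term of Theorem 2.3 is needed, and the bound of [9] can be better when $T=O(\log n)$ and $m$ is large. It also remains open whether PUSH admits regret $\widetilde O(\sqrt T)$ over polynomial horizons for three or more arms, and whether its dependence on $m$ can be made polynomial.

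## Appendix A. Details on the Evolution of Local Dynamics

### A.1. Guarded Adoption

**Proposition A.1** *For parameters as in Definition 2.1, guarded adoption is $(\beta,\kappa,\varepsilon)$-guarded when*
$$h=3\ell,\qquad \ell:=\big\lceil(1+n/\kappa)(1+\kappa/r)\log(2/\varepsilon)\big\rceil. \tag{1}$$

**Proof** First give the node infinitely many samples. Step (i) succeeds with probability $(N_j-1)/(N_j-1+\kappa)=d_j/N_j$. One trial of step (ii) accepts $k$ with probability
$$\frac{N_k}{n}\cdot\frac{N_k+1}{N_k+\kappa}=\frac{b_k}{n}.$$
So the accepted arm is $k$ with probability $b_k/B$, and the node moves to $k$ with probability exactly $\pi_{jk}$. The number $K$ of trials is geometric with parameter $B/n$ and is independent of the accepted arm. By Cauchy–Schwarz,
$$\frac Bn\ge\frac1n\sum_k\frac{N_k^2}{N_k+\kappa}\ge\frac1{1+\kappa/r}.$$

Now condition on the move to $k$. Given also all candidates and all search outcomes, the search lengths $\tau_0,\tau_1,\dots,\tau_K$ are independent geometric variables with parameters at least $\lambda:=\kappa/(n+\kappa)$. A geometric sum of i.i.d. geometric variables is geometric. Hence, conditionally on the move, $\tau_0$ and $\tau_1+\dots+\tau_K$ are each stochastically dominated by a geometric variable with parameter $\lambda B/n$. Each exceeds $\ell$ with probability at most $e^{-\ell\lambda B/n}\le\varepsilon/2$.

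The node reads at most $\tau_0+2(\tau_1+\dots+\tau_K)$ samples. Truncating at $3\ell$ samples therefore removes at most an $\varepsilon$ fraction of $\pi_{jk}$. This gives condition (i). Condition (ii) follows because nodes act independently. ∎

### A.2. Simulating a Poll in PUSH

**Proposition A.2** *Suppose a PULL rule polls $h\le n-1$ samples with probability $\theta\le\gamma_h:=e^{-1}(2h)^{-h}$, and otherwise does nothing. Then some PUSH rule gives each node the same transition probabilities. Moreover, any $a$ distinct nodes make prescribed moves with probability at most $e^a$ times the product of their individual probabilities.*

**Proof** A node hears from exactly $h$ other nodes with probability
$$\gamma=\binom{n-1}{h}n^{-h}(1-1/n)^{n-1-h}\ge\gamma_h.$$
In that case it acts with probability $\theta/\gamma$, and in all other cases it does nothing. To act, it draws $h$ independent uniform indices from $\{0,\dots,n-1\}$. It lets $0$ stand for itself and matches the distinct nonzero indices to distinct messages at random. The senders form a uniform $h$-subset of the other nodes, so the resulting list has the law of a poll. The node applies the PULL rule to this list.

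Let $\psi_u(S)$ be the probability that $u$ makes its prescribed move when its set of other senders is $S$. Its individual probability is
$$(1-1/n)^{n-1-h}\sum_{|S|=h}n^{-h}\psi_u(S)\ \ge\ e^{-1}\sum_{|S|=h}n^{-h}\psi_u(S).$$
Any $a$ distinct nodes have prescribed sender sets of size $h$ with probability at most $n^{-ah}$, and their private coins are independent. Summing over the sender sets proves the last claim. ∎

## Appendix B. Details on the Analysis Framework

Fix a guarded process and put $D:=\sum_jd_j$. We have
$$\frac1{d(l)}=\frac1l+\frac{\kappa}{l(l-1)}\qquad(l\ge2), \tag{2}$$
so $d$ is nondecreasing. Together with $\kappa\ge1$, this gives $d_j\le b_j\le N_j$. Also $b_j-d_j\le2N_j/(N_j+\kappa)$, while Chebyshev's sum inequality gives
$$B\ge\sum_jN_j\cdot\frac{N_j}{N_j+\kappa}\ge r\sum_j\frac{N_j}{N_j+\kappa}.$$
Therefore
$$1-2\varepsilon\le1-2/r\le D/B\le1. \tag{3}$$

### B.1. The Population versus the Tilted Reward

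**Lemma B.1** *Let $s:=\varepsilon r$ and $\Psi(\mathbf N):=\frac\kappa n\sum_j\log(N_j+s)$. Then*
$$\mathbb E_t\Psi(\mathbf N^{t+1})-\Psi(\mathbf N^t)\le\beta\big(\langle\mathbf p,\mathbf g\rangle-\bar g+4\varepsilon\big).$$

**Proof** Put $w_j:=1+\kappa/(N_j+s)$. By concavity, and because the counts sum to $n$, the left side is at most $\frac1n\sum_jw_j\,\mathbb E_t[N_j^{t+1}-N_j]$.

The expected number of moves from $j$ to $k\ne j$ is $\theta_{jk}d_jb_kg_k/B$ for some $\theta_{jk}\in[(1-\varepsilon)\beta,\beta]$. Setting $\theta_{jj}:=\beta$ and using $D\le B$, we get
$$\sum_jw_j\,\mathbb E_t[N_j^{t+1}-N_j]=\sum_{j,k}\theta_{jk}\frac{d_jb_kg_k}{B}(w_k-w_j)\le\beta\sum_kw_kb_kg_k-(1-\varepsilon)\beta\bar g\sum_jw_jd_j .$$
The definitions give
$$w_kb_k\le N_k+1,\qquad w_jd_j\ge\frac{N_j(N_j-1)}{N_j+s}\ge N_j-s-1.$$
So the right side is at most $\beta n\big(\langle\mathbf p,\mathbf g\rangle-\bar g+\varepsilon+(s+2)/r\big)$. Finally, $(s+2)/r\le3\varepsilon$. ∎

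### B.2. The Tilted Reward versus a Fixed Arm

Define
$$\Lambda(N):=\sum_{l=N+1}^n\frac1{d(l)}\quad(1\le N\le n),\qquad\Lambda(0):=\Lambda(1)+\frac1{d(2)}.$$
By (2), $\Lambda$ is nonnegative and convex on $\{0,\dots,n\}$, and $\Lambda(r)\le\log m+\kappa/r$.

**Lemma B.2** *If $N_i^t\ge1$, then*
$$\mathbb E_t\Lambda(N_i^{t+1})-\Lambda(N_i^t)\le\beta\big(\bar g-g_i+3\varepsilon+33\beta\big).$$

**Proof** Write $N:=N_i$. Let $X$ and $Y$ count the nodes that join and leave arm $i$. By convexity,
$$\Lambda(N+X-Y)-\Lambda(N)\le[\Lambda(N+X)-\Lambda(N)]+[\Lambda(N-Y)-\Lambda(N)].$$

*Arrivals.* For integers $0\le x\le n-N$, (2) gives
$$\Lambda(N)-\Lambda(N+x)\ge\frac{x}{N+x}+\frac{\kappa x}{N(N+x)}=\frac x{b_i}\cdot\frac{N+1}{N+x}\ge\frac x{b_i}-\frac{x(x-1)}{b_i(N+1)}.$$
By Definition 2.1, $\mathbb E_tX\ge(1-\varepsilon)\beta(D-d_i)b_ig_i/B$ and $\mathbb E_t(X)_2\le(3\beta b_i)^2$. Since $b_i\le N$,
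$$\mathbb E_t\Lambda(N+X)-\Lambda(N)\le-(1-\varepsilon)\beta g_i\frac{D-d_i}{B}+9\beta^2. \tag{4}$$

*Departures.* We claim that
$$\mathbb E_t\Lambda(N-Y)-\Lambda(N)\le\beta\Big(\bar g-\frac{b_ig_i}{B}\Big)+24\beta^2. \tag{5}$$
If $N=1$, then $Y=0$ and the right side is nonnegative. So let $N\ge2$. For $1\le y\le N-1$, (2) gives
$$\Lambda(N-y)-\Lambda(N)\le\frac{y}{N-y+1}+\frac{\kappa y}{N(N-y)}\le\frac y{d_i}\cdot\frac{N-1}{N-y}=\frac1{d_i}\Big(y+\frac{y(y-1)}{N-y}\Big).$$
In particular, $\Lambda(0)-\Lambda(N)\le2(\Lambda(1)-\Lambda(N))\le2(N-1)^2/d_i$. Hence, for all $0\le y\le N$,
$$\Lambda(N-y)-\Lambda(N)\le\frac1{d_i}\Big(y+\frac{2y(y-1)}{N-y+1}\Big). \tag{6}$$

Summing $(y)_a/(N)_a=\binom{N-a}{N-y}/\binom Ny$ over $0\le a\le N$ gives $(N+1)/(N-y+1)$. Removing the terms $a=0,1$ yields
$$\frac{y(y-1)}{N-y+1}=N\sum_{a=2}^N\frac{(y)_a}{(N)_a}.$$
Let $q:=\beta d_i/N\le\beta$. Summing condition (ii) over the targets gives $\mathbb E_t(Y)_a\le(N)_a(3q)^a$. As $3q\le1/4$,
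$$\mathbb E_t\frac{Y(Y-1)}{N-Y+1}\le\frac{9Nq^2}{1-3q}\le12Nq^2\le12\beta^2d_i .$$
Also $\mathbb E_tY\le\beta d_i(\bar g-b_ig_i/B)$. Substituting both bounds in (6) proves (5).

Now add (4) and (5). Because $b_i\ge d_i$, the sum is at most $\beta\bar g-(1-\varepsilon)\beta g_iD/B+33\beta^2$. The lemma follows from (3). ∎

### B.3. Proof of Theorem 2.2

Fix an arm $i$. An arm with one node cannot lose it. An arm with $N\ge2$ nodes loses all of them in one round with probability at most
$$\Big(\frac{3\beta(N-1)}{N-1+\kappa}\Big)^N\le\frac{(3\beta)^N(N-1)^2}{\kappa^2}\le\frac{9\beta^2}{\kappa^2},$$
where we used $3\beta\le1/4$ and $(N-1)^2\le4^{N-2}$. Thus $\mathbb P(N_i^t=0)\le9T\beta^2/\kappa^2$ for all $t\le T$.

An empty arm stays empty. So Lemma B.2 holds in every state once $\beta\mathbf 1\{N_i^t=0\}$ is added to its right side. Add Lemma B.1, which cancels $\bar g$, and put $\Phi^t:=\Psi(\mathbf N^t)+\Lambda(N_i^t)$. Taking expectations and summing over $t$ gives
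$$\mathbb E\sum_t\big(g_i^t-\langle\mathbf p^t,\mathbf g^t\rangle\big)\le\frac{\Phi^1-\mathbb E\Phi^{T+1}}{\beta}+T\Big(7\varepsilon+33\beta+\frac{9T\beta^2}{\kappa^2}\Big).$$
Finally,
$$\Phi^1-\Phi^{T+1}\le\frac\kappa r\log\Big(1+\frac1\varepsilon\Big)+\log m+\frac\kappa r\le\log m+\frac{2L\kappa}r.\qquad∎$$

## Appendix C. Details on Instantiated Regret Bounds

A population that never moves has $R(T)\le T$. We use this rule whenever the claimed bound is $\Omega(T)$.

### C.1. Proof of Theorem 2.3

Let $\varepsilon:=\sqrt{(\log m)/T}+1/r$. We may assume $\varepsilon\le1/12$. Take $h$ from (1), with
$$\kappa:=\frac{r\log(em)}{L},\qquad\beta:=\min\Big\{\frac{\log m}{\varepsilon T},\frac Qh\Big\}.$$
Since $L\le1+\log r\le r$, we have $\kappa\ge1$. Also $\beta\le\sqrt{(\log m)/T}\le\varepsilon$, and the expected poll size is $\beta h\le Q$. Expanding (1) and using $L=O(\log(2T))$ gives
$$h=O\Big(mL+\frac{mL^2}{\log m}\Big),\qquad h\log m=O\big(m\log^2(mT)\big).$$

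By Proposition A.1, Theorem 2.2 applies. Its first term is
$$\frac{\log m+2\log(em)}{\beta T}\le\frac{6\log m}{\beta T}\le6\varepsilon+\frac{6h\log m}{QT}.$$
Because $T\beta^2\le\log m$, its last term is at most
$$\frac{9L^2}{r^2}\le\frac{9(1+\log r)^2}{r^2}\le\frac{18}r\le18\varepsilon.$$
Hence $R(T)\le64\varepsilon T+6h(\log m)/Q$. ∎

### C.2. Proof of Theorem 2.4(a)

We may assume that $n$ and $T$ exceed a large constant. Let
$$\varepsilon:=3/n+T^{-1/2},\qquad\kappa:=n/2,\qquad\beta:=\sqrt{L/T}.$$

A node on arm $j$ polls three samples with probability $2\beta(1-1/n)$. It moves to the other arm $k$ with probability $g_k$ if all of the following hold:

- the first sample is another node on $j$;
- the second sample is on $k$;
- the third sample is on $k$, or an independent coin of bias $1/(n+1)$ shows heads.

The probability of moving is
$$2\beta\Big(1-\frac1n\Big)\cdot\frac{N_j-1}{n}\cdot\frac{N_k}{n}\cdot\frac{N_k+1}{n+1}\cdot g_k .$$
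Since $N_j+N_k=n=2\kappa$, direct expansion gives
$$(N_j+\kappa)(N_k+\kappa)B=\tfrac12n^2(n+1)+2N_jN_k.$$
So the probability of moving equals $\pi_{jk}$ times
$$\Big(1-\frac1n\Big)\Big(1-\frac1{N_j+\kappa}\Big)\Big(1+\frac{4N_jN_k}{n^2(n+1)}\Big)\in\Big[1-\frac3n,\,1\Big].$$

For large $T$ we have $2\beta\le\gamma_3$. Proposition A.2 then gives a PUSH rule that is $(\beta,\kappa,\varepsilon)$-guarded, because $e<3$. Theorem 2.2 yields
$$R(T)/T\le36\beta+7\varepsilon+36L/n^2.$$
The claim follows from $L\le\min\{n,\log(e\sqrt T)\}$. ∎

### C.3. Proof of Theorem 2.4(c)

We may assume that $\varepsilon$ is below a small constant, so that $\varepsilon L<1/12$. Take $\kappa:=r$ and $\beta:=(\log m+2L)/(\varepsilon T)$. Then (1) gives $h\le12mL<m/\varepsilon\le n$.

Since $1/\varepsilon\le e^L$, the hypothesis on $T$ with $C$ large ensures $\beta\le\min\{\varepsilon,\gamma_h\}$ and $T\beta^2\le\varepsilon$. Propositions A.1 and A.2 give a guarded PUSH process, and Theorem 2.2 gives $R(T)/T\le50\varepsilon$. ∎

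## Appendix D. Details on Interlacing Dynamics

In this appendix, the constants $c,C>0$ and those in $O(\cdot)$ may depend on $m$, and on nothing else.

### D.1. A Polynomial Flow

Let $\omega(z):=\prod_{k=1}^m(z-k)$ and $\omega_k(z):=\omega(z)/(z-k)$. For $\mathbf x\in\mathbb R^m$, put $P_{\mathbf x}:=\sum_kx_k\omega_k$. Then $P_{\mathbf x}(k)=x_k\omega_k(k)$, and the coefficient of $z^{m-1}$ in $P_{\mathbf x}$ is $\sum_kx_k$. Every polynomial of degree below $m$ has this form.

For $\mathbf p\in\Delta_m$, the polynomial $P_{\mathbf p}$ is monic. Call $\mathbf p$ *interior* if all $p_k>0$. In that case the values $P_{\mathbf p}(k)$ alternate in sign, so $P_{\mathbf p}$ has one simple root $\xi_j$ in each interval $(j,j+1)$, for $j\in[m-1]$.

Write $\mathbf{pg}:=(p_kg_k)_k$, and divide with remainder:
$$\omega^2P_{\mathbf{pg}}=U\,P_{\mathbf p}+P_{\mathbf V},\qquad\deg P_{\mathbf V}\le m-2. \tag{7}$$
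The degree condition gives $\sum_kV_k=0$. Evaluating at $k$ gives $V_k=p_kF_k$, where $F_k:=-U(k)$. The divisor is monic and the long division has at most $2m+1$ steps. Hence $F_k$ is a polynomial of degree at most $2m+1$ in the variables $p_l$ and $p_lg_l$.

For fixed $\mathbf g$, let $\varphi_s$ be the flow of $\dot p_k=p_kF_k$. It preserves $\Delta_m$ and its interior. For interior $\mathbf p$, define
$$W_k(\mathbf p):=\sum_{j=1}^{m-1}\int_{j+1/2}^{\xi_j}\frac{dz}{\omega(z)^2(z-k)},\qquad\eta(\mathbf p):=\min_{j,k}|\xi_j-k|.$$

**Lemma D.1** *Let $\mathbf p$ be interior and $\eta:=\eta(\mathbf p)$.*

*(i) Along the flow, $\dot W_k=g_k-\langle\mathbf p,\mathbf g\rangle$.*

*(ii) If $A\ge1$ and $\max_k|W_k(\mathbf p)|\le A$, then $1/\eta\le C\sqrt A$ and $\max_kW_k(\mathbf p)\le C\sqrt A$.*

*(iii) If $\mathbf p'\in\Delta_m$ and $\delta:=\|\mathbf p'-\mathbf p\|_\infty\le c\eta^2$, then $\mathbf p'$ is interior and $|W_k(\mathbf p')-W_k(\mathbf p)|\le C\delta/\eta^4$ for all $k$.*

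**Proof** (i) Differentiating $P_{\mathbf p}(\xi_j)=0$ and using (7) gives
$$\dot\xi_j=-\omega(\xi_j)^2P_{\mathbf{pg}}(\xi_j)/P'_{\mathbf p}(\xi_j).$$
The rational function $P_{\mathbf{pg}}/P_{\mathbf p}$ tends to $\langle\mathbf p,\mathbf g\rangle$ at infinity and has at most simple poles at the $\xi_j$. Its partial fraction expansion gives
$$\dot W_k=\sum_j\frac{P_{\mathbf{pg}}(\xi_j)}{P'_{\mathbf p}(\xi_j)(k-\xi_j)}=\frac{P_{\mathbf{pg}}(k)}{P_{\mathbf p}(k)}-\langle\mathbf p,\mathbf g\rangle=g_k-\langle\mathbf p,\mathbf g\rangle .$$

(ii) Let $l$ be an integer nearest to $\xi_j$, and put $x:=|\xi_j-l|$. On the range of the $j$th integral, $c|z-l|\le|\omega(z)|\le C|z-l|$. If $l\ne k$, the integral has absolute value at most $C/x$. If $l=k$, it is at most $-c(x^{-2}-4)\le0$, on whichever side of $k$ the root lies.

Thus every $W_k$ is at most $C/\eta$. For an index $k$ attaining the minimum in $\eta$, we also have $-A\le W_k\le C/\eta-c/\eta^2$. Both claims follow.

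(iii) Suppose $|z-\xi_j|\le\eta/2$. Every other root lies outside $[j,j+1]$. So all of them are at distance at least $\eta/2$ from $z$, and all but at most one are at distance at least $1/2$. Hence $|P_{\mathbf p}(z)|\ge c\eta|z-\xi_j|$.

Since $|P_{\mathbf p'}-P_{\mathbf p}|\le C\delta$ on $[1,m]$, the polynomial $P_{\mathbf p'}$ changes sign within distance $C\delta/\eta\le\eta/2$ of each $\xi_j$. This locates all its $m-1$ roots. None is an integer, so $\mathbf p'$ is interior. Between corresponding roots the integrands are at most $C/\eta^3$ in absolute value, which gives the bound. ∎

### D.2. The Local Rule

Along the flow, $\frac{d}{ds}p_l=p_lF_l$ and $\frac{d}{ds}(p_lg_l)=p_lg_lF_l$. By induction, the $a$th derivative of $p_k$ is $p_k$ times a polynomial of degree at most $a(2m+1)$ in these variables. Taylor's theorem to order six gives, uniformly for $\beta\in(0,1]$, $\mathbf p\in\Delta_m$ and $\mathbf g\in[0,1]^m$,
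$$\varphi_\beta(\mathbf p)_k=p_k+\beta p_k\Gamma_k+O(\beta^7). \tag{8}$$
Here $\Gamma_k$ is a polynomial of degree at most $12m+6$ in the $p_l$ and $p_lg_l$, with coefficients bounded in terms of $m$. Moreover $\sum_kp_k\Gamma_k=0$, since every derivative of $\sum_kp_k$ vanishes.

One sample gives unbiased estimates of $p_l$ and $p_lg_l$: the indicator that it is on arm $l$, and that indicator times its reward. Using different samples for the factors of each monomial, $12m+6$ samples give an unbiased estimate $\widehat\Gamma_k$ of $\Gamma_k$. It satisfies $|\widehat\Gamma_k|\le M$ for a constant $M=M(m)$.

**Interlacing Dynamics** (parameter $\beta$): With probability $2M\beta$, poll $12m+7$ samples. Let $k$ be the arm of the first sample, and compute $\widehat\Gamma_k$ from the rest. Adopt $k$ with probability $(M+\widehat\Gamma_k)/(2M)$. In all other cases keep the current arm.

A node adopts $k$ with probability $\beta p_k(M+\Gamma_k)$, counting adoptions of its own arm. These probabilities sum to $\beta M$. Hence
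$$\mathbb E_tp_k^{t+1}=(1-\beta M)p_k+\beta p_k(M+\Gamma_k)=p_k+\beta p_k\Gamma_k. \tag{9}$$

### D.3. Proof of Theorem 2.4(b)

Set $\beta:=T^{-1/3}$. By enlarging $C_m$, we may assume that $T$, and hence $n\ge T^5$, is large in terms of $m$. Proposition A.2 then implements the rule in PUSH and preserves (9).

Changing one node's message target and private coins changes the next arm of at most three nodes. The bounded differences inequality [8] therefore gives
$$\mathbb P\big(|p_k^{t+1}-\mathbb E_tp_k^{t+1}|>\beta^7\big)\le2e^{-2n\beta^{14}/9}\le2e^{-2T^{1/3}/9}.$$
Let $\mathbf q^t:=\varphi_\beta(\mathbf p^t)$, where the flow uses $\mathbf g^t$. By (8), (9) and a union bound, with probability at least $1-1/T$,
$$\|\mathbf p^{t+1}-\mathbf q^t\|_\infty\le C\beta^7\quad\text{for all }t\le T.$$

On this event, we show by induction that $\mathbf p^t$ is interior and that $|W_k(\mathbf p^t)-W_k(\mathbf p^1)|\le2\beta(t-1)$ for all $k$. Suppose this holds at $t\le T$. By Lemma D.1(i),
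$$|W_k(\mathbf q^t)|\le|W_k(\mathbf p^1)|+2\beta T\le3\beta^{-2}.$$
Part (ii) gives $\eta(\mathbf q^t)\ge c\beta$. Part (iii) then shows that $\mathbf p^{t+1}$ is interior and that
$$|W_k(\mathbf p^{t+1})-W_k(\mathbf q^t)|\le C\beta^3\le\beta^2.$$
Since $|W_k(\mathbf q^t)-W_k(\mathbf p^t)|\le\beta$, the induction continues.

The flow has bounded speed, so part (i) and the last display also give
$$W_k(\mathbf p^{t+1})-W_k(\mathbf p^t)=\beta\big(g_k^t-\langle\mathbf p^t,\mathbf g^t\rangle\big)+O(\beta^2).$$
Part (ii) with $A=3\beta^{-2}$ gives $W_k(\mathbf p^{T+1})\le C/\beta$. Summing over $t$,
$$\sum_t\big(g_k^t-\langle\mathbf p^t,\mathbf g^t\rangle\big)\le C\beta^{-2}+C\beta T=O(T^{2/3}).$$
The complementary event adds at most $1$ to the expectation. ∎

## Appendix E. Details on Lower Bounds

### E.1. Proof of Theorem 2.5(a)

The first term is the usual experts bound [6, Section 3.7]. If all rewards are independent fair bits, the population earns $T/2$ in expectation. The expected maximum of $m\ge2$ independent sums of $T$ fair bits is $T/2+\Omega(\min\{T,\sqrt{T\log m}\})$, by standard lower tail estimates for sums of random signs (see, e.g., [13]). Averaging yields a deterministic sequence with this regret.

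For the second term, let $\tau:=\lfloor T/8\rfloor$. Let arm $1$ pay $1$ and all other arms pay $0$.

Suppose first that some arm $j\ne1$ is empty in round $\tau+1$ with probability at least $1/2$. From that round on, let only arm $j$ pay $1$. The regret against $j$ is at least $(T-\tau)/2-\tau\ge T/4\ge mT/(4n)$.

Otherwise, each arm $j\ne1$ is occupied throughout the first $\tau+1$ rounds with probability at least $1/2$. The unchanged sequence then has regret at least $(\tau+1)(m-1)/(2n)\ge mT/(32n)$. ∎

### E.2. Proof of Theorem 2.5(b)

Let $R\ge1/2$ be the worst-case regret over deterministic sequences. We may assume $R<T/4$. Use the rewards $(1,0)$ in every round, and put $y^t:=p_2^t$. Since polls have size at most one,
$$\mathbb E_ty^{t+1}=y^t-a\,y^t(1-y^t),$$
where $a\in[-1,1]$ is the difference of two fixed switching probabilities.

We have $\sum_{t\le T}\mathbb Ey^t\le R$, so $\mathbb Ey^t<1/4$ for some $t\le T$. As $y^1=1/2$, summing the drift up to that time shows that $a>0$ and $aR\ge1/4$. Thus $y^t$ is a nonnegative supermartingale, and it ever reaches $3/4$ with probability at most $2/3$. Moreover,
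$$\mathbb E\big[y^{t+1}\mathbf 1\{y^1,\dots,y^t<3/4\}\big]\le\tfrac12(1-a/4)^t.$$

Take $\tau:=\lceil16R\log(3n)\rceil$. A nonzero $y^t$ is at least $1/n$, so Markov's inequality gives $\mathbb P(y^{\tau+1}=0)\ge\frac13-\frac16=\frac16$. If $\tau<T$, switch the rewards to $(0,1)$ after round $\tau$. This gives $R\ge(T-\tau)/6-\tau$. Whether or not $\tau<T$, we conclude that $T\le6R+7\tau=O(R\log n)$. ∎

## Appendix F. Details on the Convex Optimization Application

**Proof of Corollary 2.6** Let $\mathbf p^\star$ minimize $f$. By Jensen's inequality, convexity and unbiasedness,
$$\mathbb Ef(\widetilde{\mathbf p})-f(\mathbf p^\star)\le\frac1T\sum_t\mathbb E\langle\mathbf v^t,\mathbf p^t-\mathbf p^\star\rangle=\frac{2G}T\sum_t\mathbb E\langle\mathbf g^t,\mathbf p^\star-\mathbf p^t\rangle\le\frac{2G\,R(T)}T.$$
Theorem 2.3 allows rewards that depend on $\mathbf p^t$, so it bounds the right side as claimed. ∎
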